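\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{algorithm,algpseudocode}
\usepackage{float}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Construction of tensor rings from sampling\\ with rank-independent noise tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoo, Lu and Ying showed that a core of a rank-$r$ tensor ring can be
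approximated from a window of three neighboring dimensions, provided that the
ring is nearly Markovian and its segments have condition number
$\kappa=1+O(1/r)$. We give a polynomial-time algorithm that uses the same
entries, needs no Markov assumption and allows any $\kappa$. If the window is
corrupted by arbitrary noise of relative Frobenius norm $\eps$, the core is
recovered up to gauge with relative error $(2\kappa)^{O(1)}\eps$. The factor
does not depend on the rank, the mode size or the rest of the ring. As a
consequence, given one index drawn from the squared entries of an arbitrary
$d$-tensor, we construct from a number of entries linear in $d$ a rank-$r$ ring
whose error is at most $(2\kappa)^{O(1)}\sqrt d$ times that of the best ring
with $\kappa$-conditioned cores.
\end{abstract}

\section{Introduction}

A function $f:[n]^d\to\R$ is a \emph{tensor ring} (TR) of rank $r$ if
\begin{equation}\label{eq:TR}
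 f(x_1,\dots,x_d)=\Tr\bigl(H^1[x_1]H^2[x_2]\cdots H^d[x_d]\bigr)
\end{equation}
for some \emph{cores} $H^k\in\R^{r\times n\times r}$ with slices
$H^k[x]=H^k(:,x,:)$. We want to find the cores from a few entries of a tensor
$\tilde f$ that is only close to $f$. For tensor trains (TT) with all entries
available, TT-SVD comes within a factor $\sqrt{d-1}$ of the best approximation,
whatever the rank \cite{Ose}. A ring is harder, because a matrix factorization
finds only the $r^2$-dimensional space attached to a core. This space must
still be written as a tensor product of a left and a right bond. We show that,
for well-conditioned cores, this can be done in polynomial time with no loss in
$r$.

\subsection{Notations}\label{sec:notation}

Put $N=r^2$ and $\M=\R^{r\times r}$. Matrices are vectorized by rows, so that
$(X\otimes Y)\vc(u)=\vc(XuY^T)$. A core $H$ is identified with the $n\times N$
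matrix whose rows are $\vc(H[x])^T$. The \emph{gauge transformation}
$H[x]\mapsto X^TH[x]Y$ is then $H\mapsto H(X\otimes Y)$. The core is
\emph{$\kappa$-conditioned} if this matrix has rank $N$ and condition number at
most $\kappa$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the
Frobenius norm, and
\[
 \nn{Z}:=\|Z\|_F/r,\qquad |Z|:=(ZZ^T)^{1/2}.
\]
The tensor $Z_{(i)}T$ is obtained by applying $Z$ to the $i$-th dimension of
$T$. The \emph{polar factor} of a matrix with thin SVD $U\Sigma V^T$ is $UV^T$.
To \emph{clip} a matrix to an interval is to move each singular value to the
nearest point of that interval.

The letter $C$ denotes absolute constants. We write $a\lesssim b$ if
$a\le(2\kappa)^Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. A square or tall
matrix is \emph{tame} if all its singular values are $\asymp1$. No hidden
constant depends on $r$, $n$ or $d$.

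Running times count real arithmetic operations, SVDs and draws of random
variables. Convex programs are solved to a prescribed additive accuracy by the
ellipsoid method \cite{GLS}.

\subsection{Previous approaches}

TR decompositions are usually computed by alternating least squares (ALS)
\cite{Zhao}, which can have spurious local minima \cite{CLL}. Khoo, Lu and Ying
\cite{KLY} initialize ALS by freezing all indices outside a short window and
applying TT-SVD. Their main guarantee \cite[Proposition 2]{KLY} bounds the
squared relative error of the extracted segment, up to gauge, by
\begin{equation}\label{eq:KLY}
 \frac{(1+\sqrt2)^2\kappa^4(1-\alpha/\kappa^4)}
 {\kappa^{-4}-2\sqrt r\sqrt{1-\alpha/\kappa^4}} .
\end{equation}
Here $\kappa$ bounds the condition numbers of segments, and $\alpha\le1$
measures how close the ring is to being Markovian. The denominator must be
positive, which forces $1-\alpha$ and $\kappa-1$ to be $O(1/r)$. The data are
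exact, yet \eqref{eq:KLY} vanishes only if $\alpha=\kappa=1$.

For exact data, algebraic methods do not need Markovianity. A ring with
invertible $N\times N$ cores is isomorphic to the trace of an iterated matrix
product, and such isomorphisms can be found in polynomial time over
$\mathbb C$; see Murthy, Nair and Saha \cite{MNS} and the references there.
Chen, Chen and Zhang \cite{CCZ} recover generic cores with $n\ge r^2$ from
$O(dnr^2)$ exact entries by blockwise simultaneous diagonalization, and combine
this with ALS when there is noise. Chen, Li, Li and Zhang \cite{CLLZ} use sums
of squares for a smoothed symmetric ring of order three whose pairwise traces
are also given. They tolerate noise, with an error that is polynomial in the
noise level and in $r$. For tensor trains, the error bounds for cross
approximation in \cite{Sav,Qin} also grow with the rank.

Dimension-free stability theorems are known for approximate group
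representations \cite{GH} and for approximate $C^*$-algebras \cite{Kit}. The
first needs matrices that are already indexed by a group. The second needs
errors that are small in operator norm. Neither is available here: Frobenius
noise of relative size $\eps$ can erase a fraction $\eps^2$ of the singular
directions of every unfolding. We know of no earlier polynomial-time method
that decomposes a ring under arbitrary noise of constant relative size, even
for $d=3$ and $\kappa=1$.

\subsection{Our contributions}

\begin{enumerate}
\item Theorem~\ref{thm:core} replaces \eqref{eq:KLY} by a relative error
$\lesssim\eps$, where $\eps$ is the relative noise in the window. It holds for
every $\alpha$, $\kappa$ and $r$. The frozen part of the ring may have any
nonzero rank and any condition number.
\item Theorem~\ref{thm:ring} assembles the cores into a ring. The Frobenius
error over all $n^d$ entries is quasi-optimal among $\kappa$-conditioned rings,
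with a factor $\lesssim\sqrt d$. The running time is linear in $d$ up to
logarithms.
\item The main new tool is Proposition~\ref{prop:round}. It rounds noisy bases
of the algebras $\M\otimes I$ and $I\otimes\M$, given in unknown coordinates,
to an exact tensor product structure. The loss is an absolute constant.
\end{enumerate}

Several ingredients come from earlier work. The windows, and the plan of
extracting cores first and fixing gauges afterwards, are those of \cite{KLY}.
Recognizing a bond by the matrices that can be moved across it is the Lie
algebra method of \cite{Ges,MNS}. The reduction to a hidden Kronecker rotation
appears in \cite{CLLZ}. Our semidefinite program has constraints of the type
used in \cite{NRV}. Alternating refinement with error reduction is also the
strategy of \cite{Kit}, where it is carried out by different means.
Lemma~\ref{lem:product} is an exterior-power computation as in the study of
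Lyapunov exponents \cite{New}. Lemma~\ref{lem:mix} is a Doeblin-type version of
the clustering of matrix product states \cite{FNW}. Sampling by squared length
goes back to \cite{FKV}.

Section~\ref{sec:method} describes the algorithms, and
Section~\ref{sec:guarantee} motivates them and states the guarantees.
Section~\ref{sec:conclusion} lists what remains open. The appendices contain
the proofs.

\section{Proposed method}\label{sec:method}

Fix an index $z\in[n]^d$, called the \emph{pivot}. Let $\Omega_k^{\rm ini}$ be
the set of indices that agree with $z$ outside $\{k-1,k,k+1\}$. Let
$\Omega_k^{\rm gauge}$ be the set of those that agree with $z$ outside
$\{k-1,k,k+1,k+2\}$. Positions are taken modulo $d$. On $\Omega_k^{\rm ini}$,
the ring \eqref{eq:TR} has the form
\begin{equation}\label{eq:window}
 T(i_1,i_2,i_3)=\Tr\bigl(H^-[i_1]\,H[i_2]\,H^+[i_3]\,B\bigr),
\end{equation}
where $H=H^k$, $H^\pm=H^{k\pm1}$, and $B$ is the product of the frozen slices.
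The algorithms are given $r$, $\kappa$, a tolerance $\xi\in(0,1)$ and a failure
probability $\delta\in(0,1)$. They are not given the noise level.

\subsection{Extracting a core}

Let $\tilde T$ be the observed window. We look for matrices $Y$ whose action on
its second dimension can be imitated by a matrix $X$ acting on its first. To
keep the noise from dominating, we optimize over \emph{random} pairs $(X,Y)$
with bounded second moments:
\begin{equation}\label{eq:SDP}
\begin{aligned}
 \text{minimize}\quad&\E\|Y_{(2)}\tilde T-X_{(1)}\tilde T\|_F^2\\
 \text{subject to}\quad&\E X^TX\preceq2\kappa^4I,\qquad
 \E Y^TY\preceq2\kappa^4I,\\
 &\Gamma:=\E\vc(Y)\vc(Y)^T\preceq I,\qquad\Tr\Gamma=N .
\end{aligned}
\end{equation}
This is a semidefinite program in the joint second-moment matrix of $(X,Y)$.
Its solution approximates the algebra of the left bond. A second convex program
finds an inner product $P$ in which both bond algebras are nearly closed under
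transposition.

\begin{algorithm}[H]
\caption{Core extraction}\label{alg:core}
\begin{algorithmic}[1]
\Require A nonzero tensor $\tilde T\in\R^{n\times n\times n}$.
\State Scale $\tilde T$ to unit norm. Let $Q$ hold the top $N$ left singular
vectors of its unfolding along dimension 2. Replace $\tilde T$ by
$(Q^T)_{(2)}\tilde T$. If $r=1$, return $Q$.
\State Solve \eqref{eq:SDP} to accuracy $\xi^2$, obtaining $\Gamma$ and the map
$\hat\Phi(P)=\E Y^TPY$. Repeat with $X_{(3)}$ in place of $X_{(1)}$, obtaining
$\Gamma'$ and $\hat\Phi'$.
\State Let $\mathcal P=\{P=P^T:I\preceq P\preceq2\kappa^{18}I\}$ and
$\res(\mu)=\min_{P\in\mathcal P}\nn{\hat\Phi(P)-\mu P}$. Starting from
$[0,\kappa^2]$, evaluate $\res$ to accuracy $\xi$ on a uniform grid of
$\lceil(2\kappa)^C\rceil$ points, and pass to the interval of half the length
centered at the best one. Stop after treating an interval of length at most
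$\xi$. Let $\mu$ be the best point seen. Find $\mu'$ from $\hat\Phi'$ likewise.
\State Minimize $\nn{\hat\Phi(P)-\mu P}+\nn{\hat\Phi'(P)-\mu'P}$ over
$P\in\mathcal P$, to accuracy $\xi$.
\State Let $\hat L_1,\dots,\hat L_N$ be the top $N$ left singular vectors of
$(P^{1/2}\otimes P^{-1/2})\Gamma^{1/2}$, multiplied by $\sqrt r$ and reshaped to
$N\times N$. Define $\hat R_1,\dots,\hat R_N$ from $\Gamma'$ likewise.
\State Compute $W$ by Algorithm~\ref{alg:round} and return
$\hat H=QP^{-1/2}W$.
\end{algorithmic}
\end{algorithm}

\subsection{Rounding to a tensor product}

In unknown coordinates, $\R^N$ is the space $\M$, and the $\hat L_s$ and
$\hat R_s$ are noisy left and right multiplications. The coordinates can be
read off from a vector that is close to a rank-one matrix. Diagonalizing a
random combination of the $\hat L_s$ does not give such a vector, because the
eigenvalue gaps shrink with $r$ and the noise does not. We halve the rank
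repeatedly instead.

A \emph{frame} is a matrix $Z$ with $N$ rows and $ZZ^T=I$. To \emph{draw $u$
from $Z$} is to choose the column $Z_i$ with probability $\|Z_i\|^2/N$ and
normalize it. For $g,u\in\R^N$ put
\[
 \hat L(g)=\sum_sg_s\hat L_s,\qquad
 \hat M(u)=[\hat R_1u,\dots,\hat R_Nu].
\]
Let $m=200$, let $n_0=\lceil CN\log(2r)\rceil$, and let $b_0$ be a large
absolute constant.

\begin{algorithm}[H]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\Require Matrices $\hat L_s,\hat R_s\in\R^{N\times N}$, $s\in[N]$.
\State Clip the vertical stack of the $\hat L_s$ and the horizontal stack of
the $\hat R_s$ to $[0,\sqrt r]$.
\State Set $Z=I_N$. For $k=2^{\lceil\log_2r\rceil},\dots,4,2$, do the
following. With independent $\hat v_0\sim\mathcal N(0,I/N)$,
$g_l\sim\mathcal N(0,I)$ and $u_l$ drawn from $Z$, compute
\[
 \hat v_l=\hat L(g_l)\Bigl(|\hat M(u_l)|-\tfrac1{2\sqrt k}I\Bigr)_+\hat v_{l-1},
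 \qquad l=1,\dots,m,
\]
and project $\hat v_m$ onto the ball of radius $b_0$. Take $n_0$ independent
copies of the result as the columns of a matrix, and replace $Z$ by its polar
factor.
\State For each normalized nonzero column $u$ of $Z$, form a candidate $W$ as
follows. Let $\hat J$ hold the top $r$ left singular vectors of $\hat M(u)$. Let
$\hat D$ have the columns $\vc(\hat L_s\hat J)$, $s\in[N]$. Reshape its top $r$
left singular vectors to $N\times r$ matrices $W_1,\dots,W_r$. Let $W$ be the
polar factor of $\sqrt r\,[W_1,\dots,W_r]$.
\State Run steps 2 and 3 independently $\lceil\log_2(1/\delta)\rceil$ times.
Return the candidate that minimizes
\[
 \hat\sigma(W)^2=r^{-3}\sum_s\dist_F(W^T\hat L_sW,\ \M\otimes I)^2 .
\]
\end{algorithmic}
\end{algorithm}

\subsection{Fixing the gauges}

Each core is found in its own gauge, so a matrix has to be inserted on every
bond. One scalar then remains to be determined.

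\begin{algorithm}[H]
\caption{Assembling the ring}\label{alg:ring}
\begin{algorithmic}[1]
\Require Access to entries of $\tilde f$, and a pivot $z$ with
$\tilde f(z)\ne0$.
\State For each $k$, apply Algorithm~\ref{alg:core} to
$\tilde f(\Omega_k^{\rm ini})$ with failure probability $\delta/(2d)$. Call the
result $\hat K^k$.
\State For each $k$, apply the pseudo-inverses of $\hat K^k$ and $\hat K^{k+1}$
to the two middle dimensions of $\tilde f(\Omega_k^{\rm gauge})$. Unfold the
result with rows indexed by the right bond index of $k$ and the left bond index
of $k+1$. Reshape the top left singular vector to $r\times r$, multiply it by
$\sqrt r$, and clip it to $[(2\kappa)^{-C},(2\kappa)^C]$. Call the result
$\hat G^k$.
\State Let $\hat f_0$ be the ring with cores
$\hat H^k=\hat K^k(I\otimes\hat G^k)$.
\State Draw $\lceil C\log(2/\delta)\rceil$ indices $x$ with probability
proportional to $\hat f_0(x)^2$. Let $c$ be the median of the ratios
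$\tilde f(x)/\hat f_0(x)$. Return $\hat f=c\hat f_0$.
\end{algorithmic}
\end{algorithm}

\section{Motivation and guarantees}\label{sec:guarantee}

Our only assumption is the non-degeneracy condition of
\cite[Assumption 2]{KLY}, with no restriction on the size of $\kappa$.

\begin{assumption}\label{ass}
Every core is $\kappa$-conditioned.
\end{assumption}

For example, independent Gaussian cores with $n\ge4r^2$ satisfy it with
$\kappa=4$, except with probability $O(de^{-n/C})$. When $n<r^2$ the assumption
is made on segments, as discussed at the end of this section.

Scale the cores in \eqref{eq:window} to have singular values in $[1,\kappa]$,
absorbing the scalars into $B$. Then $T=(H^-\otimes H\otimes H^+)\Psi$, where
\[
 \Psi=\sum_{a,b,c,c'}B_{c'a}\,(e_a\otimes e_b)\otimes(e_b\otimes e_c)
 \otimes(e_c\otimes e_{c'}).
\]
The slices of $\Psi$ along dimension 2 are orthogonal and have equal norms.
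Hence, for every $Z$ with $N$ columns,
\begin{equation}\label{eq:flat}
 \|Z_{(2)}\Psi\|_F=\nn{Z}\,\|\Psi\|_F .
\end{equation}
The following lemma explains why Markovianity is unnecessary. The window
determines the algebra of the left bond, with a gap that does not depend on the
singular values of $B$.

\begin{lemma}\label{lem:gap}
Suppose that $H$ is square, and let $\A=H(\M\otimes I)H^{-1}$.
\begin{enumerate}
\item[(a)] If $Y=H(y\otimes I)H^{-1}$ and $X=H^-(I\otimes y^T)(H^-)^\dagger$,
then $Y_{(2)}T=X_{(1)}T$.
\item[(b)] For all $X$ and $Y$,
$\ \|\Psi\|_F\,\dist_F(Y,\A)/r\le\kappa\|Y_{(2)}T-X_{(1)}T\|_F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\sum_be_b\otimes ye_b=\sum_by^Te_b\otimes e_b$. For (b),
apply the contraction $(H^-)^\dagger\otimes H^{-1}\otimes(H^+)^\dagger$ to the
residual. This gives $Y'_{(2)}\Psi-X'_{(1)}\Psi$, with $Y'=H^{-1}YH$ and some
matrix $X'$. Write $Y'=y\otimes I+Z$, where $Z$ is a sum of Kronecker products
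with traceless second factors. Let $\pi$ be the orthogonal projection onto
$\sum_ce_c\otimes e_c$ in the two indices that join dimensions 2 and 3. Then
$\pi$ fixes $X'_{(1)}\Psi$ and $(y\otimes I)_{(2)}\Psi$, and it annihilates
$Z_{(2)}\Psi$. So the residual has norm at least $\|Z_{(2)}\Psi\|_F$. Now use
\eqref{eq:flat} and $\dist_F(Y,\A)\le\kappa\|Z\|_F$.
\end{proof}

We can now state the main results.

\begin{theorem}\label{thm:core}
Let $T$ be given by \eqref{eq:window}, where $H^-,H,H^+$ have singular values
in $[1,\kappa]$ and $B\in\M$ is arbitrary. Let $\tilde T\neq0$ satisfy
$\|\tilde T-T\|_F\le\eps\|\tilde T\|_F$. Algorithm~\ref{alg:core} runs in time
polynomial in $n$, $\kappa$ and $\log(2/(\delta\xi))$, and returns a tame core
$\hat H$. With probability at least $1-\delta$, there are tame $X,Y\in\M$ such
that
\[
 \frac{\|\hat H-H(X\otimes Y)\|_F}{\|H(X\otimes Y)\|_F}\le(2\kappa)^C(\eps+\xi).
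\]
\end{theorem}

\begin{theorem}\label{thm:ring}
Let $d\ge4$, let $f$ be a ring satisfying Assumption~\ref{ass}, and let
$\tilde f:[n]^d\to\R$ be any nonzero tensor. Algorithm~\ref{alg:ring} reads at
most $dn^4+O(\log(2/\delta))$ entries of $\tilde f$. It returns a rank-$r$ ring
$\hat f$ in time $d\cdot\mathrm{poly}(n,\kappa,\log(d/(\delta\xi)))$.
\begin{enumerate}
\item[(a)] Fix a pivot with $\tilde f(z)\ne0$, and put
\[
 \eps_k=\xi+\max_{\Omega\in\{\Omega_k^{\rm ini},\,\Omega_k^{\rm gauge}\}}
 \frac{\|\tilde f(\Omega)-f(\Omega)\|_F}{\|\tilde f(\Omega)\|_F}.
\]
With probability at least $1-\delta$, there are tame gauge transforms
$\bar H^k$ of the $H^k$, representing a nonzero multiple of $f$, such that
$\nn{\hat H^k-\bar H^k}\lesssim\eps_k+\eps_{k+1}$ for all $k$, and
\[
 \|\hat f-\tilde f\|_F\lesssim\|f-\tilde f\|_F
 +\Bigl(\sum_k\eps_k^2\Bigr)^{1/2}\|\tilde f\|_F .
\]
\item[(b)] If $z$ is drawn with probability $\tilde f(z)^2/\|\tilde f\|_F^2$,
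then with probability at least $1-2\delta$,
\[
 \|\hat f-\tilde f\|_F\le(2\kappa)^C\sqrt{d/\delta}\,
 \bigl(\|f-\tilde f\|_F+\xi\|\tilde f\|_F\bigr).
\]
\end{enumerate}
\end{theorem}

For exact data, any nonzero entry is a valid pivot, and the error can be made
arbitrarily small at a cost polynomial in $\log(1/\xi)$. Some pivot has to be
supplied. Indeed, the indicator function of a single unknown index is a ring
with $r=\kappa=1$, and finding it takes $\Omega(n^d)$ queries.

The proofs do not use that the mode sizes are equal, so a core may stand for a
segment. In the notation of \cite{KLY}, take $H^-,H,H^+$ to be the segments
$H^{c_1},H^a,H^{c_2}$. Theorem~\ref{thm:core} with $\eps=0$ then recovers the
segment $H^a$ of \eqref{eq:KLY} to any accuracy, from the same entries, for all
$\alpha$ and $\kappa$.

Similarly, suppose that all segments of length at least $L_0$ are
$\kappa$-conditioned and $d\ge4L_0$. Grouping the dimensions into blocks of
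length between $L_0$ and $2L_0-1$ gives a ring to which Theorem~\ref{thm:ring}
applies. To return to single dimensions, apply TT-SVD with rank $r$ to each
computed block. This multiplies its error by at most $1+\sqrt{2L_0}$
\cite{Ose}. If $r(L_0\sum_k\eps_k^2)^{1/2}\le(2\kappa)^{-C}$, the blocks stay
tame, since $\|Z\|\le r\nn Z$. Lemma~\ref{lem:angle} then still applies, and
because there are at most $d/L_0$ blocks, the bound in (b) is unchanged. This
optional splitting is the only step with a condition that involves $r$.

\section{Conclusion}\label{sec:conclusion}

Well-conditioned tensor rings can be learned from local windows with no Markov
assumption, and with a noise tolerance that does not deteriorate as the rank
grows. The result is theoretical. The absolute constants are very large, and we
have not tested the algorithm numerically. We read the same windows as the
initialization of \cite{KLY}, which is more entries than \cite{CCZ} need for
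generic exact data. We do not know whether the factor $\sqrt d$ can be removed
using other samples, or whether blocks can be split into single cores without
the condition on $r$ above.

\appendix

\section{Stability of the rounding}\label{app:round}

We use three standard facts throughout the appendices.

\begin{enumerate}
\item[(F1)] Let $D$ have rank $k$ and $k$-th singular value $\sigma$. Let
$\hat U$ hold top $k$ left singular vectors of $\hat D$. Then the range of $D$
has an orthonormal basis $U$ with $\|\hat U-U\|_F\le3\|\hat D-D\|_F/\sigma$.
Indeed, $\|(I-\hat U\hat U^T)D\|_F\le2\|\hat D-D\|_F$ by the Eckart--Young
theorem, and aligning the bases by principal vectors costs a factor $\sqrt2$.
\item[(F2)] The singular values of $Z$ and $Z'$ differ by at most $\|Z-Z'\|_F$
in Euclidean norm \cite{Mir}. Hence clipping gives a nearest matrix with
singular values in the prescribed interval. In particular, the polar factor of
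a square or wide matrix $Z$ is a nearest matrix with orthonormal rows, and its
distance from $Z$ is at most $\|ZZ^T-I\|_F$. Clipping to $[0,b]$ is a projection
onto a convex set, so it is nonexpansive.
\item[(F3)] If $\chi$ is $\ell$-Lipschitz on $[0,\infty)$ and $Z,Z'$ are square,
then $\|\chi(|Z|)-\chi(|Z'|)\|_F\le\sqrt2\,\ell\,\|Z-Z'\|_F$. To see this,
recall that an $\ell$-Lipschitz function acts $\ell$-Lipschitzly on symmetric
matrices in Frobenius norm, and apply $t\mapsto\chi(|t|)$ to the symmetric
dilations of $Z$ and $Z'$.
\end{enumerate}

Let $O\in\R^{N\times N}$ be orthogonal, and let $(y_s)$ and $(y_s')$ be
orthonormal bases of $\M$. Put $L_s=O(y_s\otimes I)O^T$ and
$R_s=O(I\otimes y'_s)O^T$. In this appendix we assume
\begin{equation}\label{eq:eta}
 \sum_s\|\hat L_s-L_s\|_F^2\le\eta^2r^3,\qquad
 \sum_s\|\hat R_s-R_s\|_F^2\le\eta^2r^3 .
\end{equation}
Since $\sum_sL_s^TL_s=\sum_sR_sR_s^T=rI$, step 1 of Algorithm~\ref{alg:round}
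preserves \eqref{eq:eta} by (F2). After that step,
\begin{equation}\label{eq:clip}
 \sum_s\hat L_s^T\hat L_s\preceq rI,\qquad\sum_s\hat R_s\hat R_s^T\preceq rI .
\end{equation}

For the analysis we use the columns of $O$ as coordinates. Thus $O=I$, and
vectors in $\R^N$ are regarded as $r\times r$ matrices. Define $L(g)$ and $M(u)$
from the exact $L_s$ and $R_s$. For standard Gaussian $g$, the operator $L(g)$
is left multiplication by a standard Gaussian matrix, which we also call $g$.
Moreover $|M(u)|=|u|\otimes I$. If $u$ is drawn from a frame, then
$\E\vc(u)\vc(u)^T=I/N$, and therefore
\begin{equation}\label{eq:iso}
 \E uu^T=I/r,\qquad\E|\hat M(u)|^2\preceq I/r,\qquad
 \E\|\hat M(u)-M(u)\|_F^2\le\eta^2r .
\end{equation}

Let $\dist_k$ be the Frobenius distance to the matrices of rank at most $k$.
For a matrix $Z$ with $N$ rows and columns $Z_i$, put
$t_k(Z)=r^{-1}(\sum_i\dist_k(Z_i)^2)^{1/2}$. This function is 1-Lipschitz for
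$\nn\cdot$. If $Z$ is a frame and $u$ is drawn from it, then
$t_k(Z)^2=\E\dist_k(u)^2$.

The first lemma shows that a bounded number of Gaussian multiplications reduces
the approximate rank by a constant factor, at every scale.

\begin{lemma}\label{lem:product}
Let $k\ge2$ be even, and let $w_1,\dots,w_m\in\M$ have rank at most $4k$. Let
$g_0,\dots,g_m\in\M$ be independent standard Gaussian matrices. Put
$v=r^{-1}g_mw_m\cdots g_1w_1g_0$ and $\omega=\prod_l\|w_l\|_F^2$. Then
\[
 \E\vc(v)\vc(v)^T=\omega I/N,\qquad
 \E\dist_{k/2}(v)^2\le8e\cdot e^{-m/16}\,\omega .
\]
\end{lemma}

\begin{proof}
Let $\psi_j(a)$ be $j!$ times the sum of the squared $j\times j$ minors of $a$.
Equivalently, it is $j!$ times the $j$-th elementary symmetric function of the
squared singular values. The $j\times j$ minors of a standard Gaussian matrix
$g$ are uncorrelated and have variance $j!$. By the Cauchy--Binet formula,
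$\E\psi_j(agb)=\psi_j(a)\psi_j(b)$. Hence
\[
 \E\psi_j(v)=\psi_j(I/\sqrt r)^2\prod_l\psi_j(w_l).
\]
For $j=1$ this gives $\E\|v\|_F^2=\omega$. The law of $v$ is invariant under
left and right orthogonal multiplication, so the first claim follows.

Put $K=4k$ and $j=k/2+1$. We may assume $j\le r$. Maclaurin's inequality gives
$\psi_j(I/\sqrt r)\le1$ and
\[
 \psi_j(w_l)\le\|w_l\|_F^{2j}\prod_{i<j}(1-i/K)
 \le\|w_l\|_F^{2j}e^{-j(j-1)/(2K)} .
\]
The $j$-th singular value satisfies $\sigma_j(v)^{2j}\le\psi_j(v)/j!$. By
Jensen's inequality and $j!\ge(j/e)^j$,
\[
 \E\sigma_j(v)^2\le(e/j)\,e^{-m(j-1)/(2K)}\omega=(e/j)\,e^{-m/16}\omega .
\]
Finally, $v$ has rank at most $K$, so $\dist_{k/2}(v)^2\le K\sigma_j(v)^2$, and
$K/j\le8$.
\end{proof}

The next lemma has the same constant $1/10$ in its hypothesis and its
conclusion. This is why errors do not accumulate over the rounds. The
thresholding discards the inherited error, and only the fresh error $O(\eta)$
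enters.

\begin{lemma}\label{lem:halve}
Suppose that $\eta$ is below a suitable absolute constant, and that $Z$ is a
frame with $t_k(Z)\le1/10$. With probability at least $1-CN/n_0$, round $k$ of
step 2 produces a frame $Z^+$ with $t_{k/2}(Z^+)\le1/10$.
\end{lemma}

\begin{proof}
Put $\theta=1/(2\sqrt k)$ and
\[
 w_l=(|u_l|-\theta I)_+,\qquad\hat w_l=(|\hat M(u_l)|-\theta I)_+ .
\]
Since $\|u_l\|_F=1$, the rank of $w_l$ is at most $4k$. Also
$\||u_l|-w_l\|_F^2\le k\theta^2+\dist_k(u_l)^2$, and the right side has mean at
most $0.26$. By the triangle inequality in $L^2$, the number
$\nu=\E\|w_l\|_F^2$ lies in $[1/5,1]$. By (F3) and \eqref{eq:iso},
\begin{equation}\label{eq:w}
 \E w_l^2\preceq I/r,\qquad\E\hat w_l^2\preceq I/r,\qquad
 \E\|\hat w_l-w_l\otimes I\|_F^2\le2\eta^2r .
\end{equation}

\emph{Comparison with exact products.} Let $v_0=\hat v_0$ and
$v_l=g_lw_lv_{l-1}$. By Lemma~\ref{lem:product}, $v_l$ has second-moment matrix
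$\nu^lI/N\preceq I/N$. Write
\begin{align*}
 \hat v_l-v_l={}&\hat L(g_l)\hat w_l(\hat v_{l-1}-v_{l-1})
 +\hat L(g_l)(\hat w_l-w_l\otimes I)v_{l-1}\\
 &+(\hat L(g_l)-L(g_l))(w_l\otimes I)v_{l-1}.
\end{align*}
Here $g_l$, $u_l$ and the pair $(\hat v_{l-1},v_{l-1})$ are independent. By
\eqref{eq:clip} and \eqref{eq:w}, the first term has $L^2$ norm at most that of
$\hat v_{l-1}-v_{l-1}$. The second has mean square at most
$r\cdot2\eta^2r/N=2\eta^2$. The vector $(w_l\otimes I)v_{l-1}$ has second-moment
matrix at most $r^{-3}I$, so by \eqref{eq:eta} the third has mean square at
most $\eta^2$. Hence $\|\hat v_m-v_m\|_{L^2}\le3m\eta$.

Given the $w_l$, the entries of $v_m$ are polynomials of degree $m+1$ in
Gaussian variables. Such polynomials satisfy
$\|\cdot\|_{L^4}\le3^{(m+1)/2}\|\cdot\|_{L^2}$ \cite{Jan}, so
$\E\|v_m\|^4\le9^{m+1}$. Projection onto the ball of radius $b_0$ is
nonexpansive, and it moves $v_m$ by at most $\|v_m\|^2/b_0$. Let
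$V=\nu^{-m/2}v_m$, and let $\hat V$ be $\nu^{-m/2}$ times the projection of
$\hat v_m$. Then
\[
 \|\hat V-V\|_{L^2}\le5^{m/2}(3m\eta+3^{m+1}/b_0)\le\gamma:=1/80,
\]
if $b_0$ is large and $\eta$ is small. Both $V$ and $\hat V$ have fourth moments
bounded by an absolute constant. By Lemma~\ref{lem:product}, $V$ has
second-moment matrix $I/N$, and
$\E\dist_{k/2}(V)^2\le8e\cdot e^{-12.5}<\gamma^2$.

\emph{Passing to a frame.} Take $n_0$ independent copies of $(V,\hat V)$,
multiply them by $\sqrt{N/n_0}$, and use them as the columns of matrices $U$
and $\hat U$. Each of $\nn{\hat U-U}^2$ and $t_{k/2}(U)^2$ is an average of
$n_0$ independent variables with mean at most $\gamma^2$ and bounded variance.
Also $\E\nn{UU^T-I}^2\le CN/n_0$. By the Chebyshev and Markov inequalities,
with probability at least $1-CN/n_0$,
\[
 \nn{\hat U-U}\le2\gamma,\qquad t_{k/2}(U)\le2\gamma,\qquad
 \nn{UU^T-I}\le2\gamma .
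\]
By (F2), some frame is within $2\gamma$ of $U$, and hence within $4\gamma$ of
$\hat U$. The polar factor $Z^+$ of $\hat U$ is at least as close to $\hat U$.
Therefore $\nn{Z^+-U}\le6\gamma$ and $t_{k/2}(Z^+)\le8\gamma=1/10$.
\end{proof}

Constant accuracy at rank one is enough to obtain accuracy $O(\eta)$.

\begin{lemma}\label{lem:extract}
If $Z$ is a frame with $t_1(Z)\le1/10$, then some candidate $W$ of step 3
satisfies $\nn{W-O_1\otimes O_2}\le90\eta$ for some orthogonal
$O_1,O_2\in\M$.
\end{lemma}

\begin{proof}
Draw $u$ from $Z$. The event $\mathcal G=\{\dist_1(u)\le1/5\}$ has probability
at least $3/4$. On $\mathcal G$ we have $\sigma_1(u)^2\ge24/25$ and
$\sigma_2(u)\le1/5$. Let $a$ be the top left singular vector of $u$, so that
$aa^T\preceq2uu^T$ on $\mathcal G$.

Let $\chi$ be $0$ on $[0,1/4]$, $1$ on $[3/4,\infty)$, and linear in between. On
$\mathcal G$ we have $\chi(|M(u)|)=aa^T\otimes I$. Since $\chi$ is
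nondecreasing, $\hat J$ holds top $r$ eigenvectors of $\chi(|\hat M(u)|)$. By
(F1) and (F3), there is an orthogonal $O_2$ such that $J=a\otimes O_2$ satisfies
$\|\hat J-J\|_F\le9\|\hat M(u)-M(u)\|_F$.

Let $D$ have the columns $\vc(L_sJ)=\vc(y_sa\otimes O_2)$. Since
$\sum_sy_saa^Ty_s^T=I$, the matrix $D$ has rank $r$, its nonzero singular values
equal $\sqrt r$, and its range is $\{\vc(b\otimes O_2):b\in\R^r\}$. By
\eqref{eq:clip},
\[
 \|\hat D-D\|_F^2\le2r\|\hat J-J\|_F^2+2\sum_s\|(\hat L_s-L_s)J\|_F^2 .
\]
By \eqref{eq:iso}, $\E[1_{\mathcal G}JJ^T]\preceq2I/r$. Together with
\eqref{eq:eta} and \eqref{eq:iso}, this gives
$\E[1_{\mathcal G}\|\hat D-D\|_F^2]\le166\eta^2r^2$. So some column $u$ in
$\mathcal G$ has $\|\hat D-D\|_F\le15\eta r$.

For this column, (F1) gives an orthogonal $O_1=[b_1,\dots,b_r]$ such that
$\sqrt r[W_1,\dots,W_r]$ is within $45\eta r$ of
$[b_1\otimes O_2,\dots,b_r\otimes O_2]=O_1\otimes O_2$ in Frobenius norm. Taking
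the polar factor at most doubles the distance.
\end{proof}

\begin{proposition}\label{prop:round}
Under \eqref{eq:eta}, Algorithm~\ref{alg:round} returns an orthogonal matrix $W$
in time polynomial in $r$ and $\log(2/\delta)$. With probability at least
$1-\delta$, there are orthogonal $O_1,O_2\in\M$ with
$\nn{W-O(O_1\otimes O_2)}\le C\eta$.
\end{proposition}

\begin{proof}
We may assume that $\eta$ is small, since two orthogonal matrices are always
within distance 2. Initially $k\ge r$, so $t_k(Z)=0$. By Lemma~\ref{lem:halve}
and the choice of $n_0$, each run ends with $t_1(Z)\le1/10$ with probability at
least $1/2$. So with probability at least $1-\delta$, some candidate is as in
Lemma~\ref{lem:extract}. It remains to justify the selection in step 4.

Define $\sigma(W)$ as $\hat\sigma(W)$, with $L_s$ in place of $\hat L_s$. Then
$|\hat\sigma-\sigma|\le\eta$. Take the Kronecker product SVD
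$W=\sum_ic_iX_i\otimes Y_i$, normalized by
$\Tr X_i^TX_j=\Tr Y_i^TY_j=r\delta_{ij}$ and $c_1\ge c_2\ge\dots\ge0$. Then
$\sum_ic_i^2=1$, and the $\nn\cdot$-distance from $W$ to the set of Kronecker
products is $(1-c_1^2)^{1/2}$. The orthogonal projection of $W^T(y\otimes I)W$
onto $\M\otimes I$ is $\sum_ic_i^2X_i^TyX_i\otimes I$. The squared norms of
these projections, summed over $y=y_s$, equal
$r\|\sum_ic_i^2X_i\otimes X_i\|_F^2=r^3\sum_ic_i^4$. Hence
\[
 1-c_1^2\le\sigma(W)^2=1-\sum_ic_i^4\le2(1-c_1^2).
\]
The good candidate has $\sigma\le128\eta$, so the returned one has
$\sigma\le130\eta$. It is therefore within $130\eta$ of a Kronecker product. A
polar factor of that product has the form $O_1\otimes O_2$, and by (F2) it is
within $260\eta$ of $W$.
\end{proof}

\section{Stability of the core extraction}\label{app:core}

We now prove Theorem~\ref{thm:core}. Replace $\eps$ by $\eps+\xi$. The output is
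tame by construction, so the claim holds with $X=Y=I$ unless
$\eps\le(2\kappa)^{-C}$. We assume this from now on. After scaling,
$\|\tilde T\|_F=1$ and $\|\Psi\|_F\asymp1$.

\begin{lemma}\label{lem:compress}
There is an $N\times N$ matrix $H_0$ with singular values in $[1,\kappa]$ such
that
\[
 \nn{QH_0-H}\lesssim\eps,\qquad
 \|(Q^T)_{(2)}\tilde T-(H^-\otimes H_0\otimes H^+)\Psi\|_F\lesssim\eps .
\]
\end{lemma}

\begin{proof}
The unfolding of $T$ along dimension 2 has rank at most $N$. Hence
$\|(I-QQ^T)_{(2)}T\|_F\le2\eps$, and \eqref{eq:flat} gives
$\nn{(I-QQ^T)H}\lesssim\eps$. Let $H_0$ be $Q^TH$ clipped to $[1,\kappa]$.
Applying (F2) to $H$ and $QQ^TH$ gives $\nn{H_0-Q^TH}\lesssim\eps$. Both claims
follow, the second by \eqref{eq:flat}.
\end{proof}

This settles $r=1$. For $r\ge2$, we write $H$ for $H_0$, redefine $T$ and
$\tilde T$ accordingly, and so assume that $H$ is square and
$\|\tilde T-T\|_F\lesssim\eps$.

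Let $\Pi$ be the orthogonal projection of $\R^{N\times N}$ onto $\A$, and let
$\Xi\in\R^{N\times N}$ be standard Gaussian. Define $y\in\M$ by
\[
 Y_*:=\Pi\Xi=H(y\otimes I)H^{-1}.
\]
The covariance of $y$ lies between $I/(\kappa^2r)$ and $\kappa^2I/r$. Put
$\varphi(x)=\E y^Txy$, $\varphi^*(x)=\E yxy^T$ and $\tau(x)=\Tr(x)/r$. Comparison
with the isotropic case gives
\begin{equation}\label{eq:phi}
 \kappa^{-2}\tau(x)I\preceq\varphi(x),\ \varphi^*(x)\preceq\kappa^2\tau(x)I
 \qquad(x\succeq0).
\end{equation}
Finally, put $\Phi(P)=\E Y_*^TPY_*$. Then
$H^T\Phi(P)H=(\varphi\otimes\mathrm{id})(H^TPH)$.

\begin{lemma}\label{lem:sdp}
Step 2 gives $\|\Gamma^{1/2}-\Pi\|_F\lesssim\eps r$, and
$\nn{\hat\Phi(P)-\Phi(P)}\lesssim\eps$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}
Let $X_*$ be the partner of $Y_*$ in Lemma~\ref{lem:gap}(a). By \eqref{eq:phi},
$\E Y_*^TY_*$ and $\E X_*^TX_*$ are at most $\kappa^4I$. The second-moment
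matrix of $Y_*$ is $\Pi$, so $(X_*,Y_*)$ is feasible. Every feasible pair
satisfies
\[
 \E\|(Y_{(2)}-X_{(1)})(\tilde T-T)\|_F^2\le8\kappa^4\|\tilde T-T\|_F^2
 \lesssim\eps^2 .
\]
Applied to $(X_*,Y_*)$, this shows that the optimal value is $\lesssim\eps^2$.
Applied to the computed pair, it then gives
$\E\|Y_{(2)}T-X_{(1)}T\|_F^2\lesssim\eps^2$. By Lemma~\ref{lem:gap}(b),
\[
 \Tr\Gamma(I-\Pi)=\E\dist_F(Y,\A)^2\lesssim\eps^2N .
\]
Since $\Gamma^{1/2}\succeq\Gamma$ and $\Tr\Gamma=\Tr\Pi=N$,
\[
 \|\Gamma^{1/2}-\Pi\|_F^2=2N-2\Tr\Gamma^{1/2}\Pi\le2\Tr\Gamma(I-\Pi)
 \lesssim\eps^2N .
\]

Now put $\hat Y=\Gamma^{1/2}\Xi$. It has the same second moments as the computed
$Y$, and $\E\nn{\hat Y-Y_*}^2\lesssim\eps^2$. Write
\[
 \hat\Phi(P)-\Phi(P)=\E(\hat Y-Y_*)^TP\hat Y+\E Y_*^TP(\hat Y-Y_*).
\]
For random matrices $U$ and $V$ we have
$\|\E U^TV\|_F^2\le\E\|U\|_F^2\cdot\|\E V^TV\|$. Applying this to the first term
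and to the transpose of the second proves the last claim.
\end{proof}

By Brouwer's theorem, there are $p,q\succeq0$ with $\tau(p)=\tau(q)=1$ that are
eigenvectors of $\varphi$ and $\varphi^*$ respectively. By \eqref{eq:phi}, the
eigenvalues lie in $[\kappa^{-2},\kappa^2]$, and
$\kappa^{-4}I\preceq p,q\preceq\kappa^4I$. The eigenvalues coincide because
$\Tr(pq)>0$. Call the common value $\lambda$.

\begin{lemma}\label{lem:perron}
For every $x\in\M$, $\ \dist_F(x,\R p)\lesssim\|\varphi(x)-\lambda x\|_F$.
\end{lemma}

\begin{proof}
Write $x=pv$. After subtracting a multiple of $p$ from $x$, we may assume
$\Tr v=0$. Expanding the square and using $\varphi(p)=\lambda p$ and
$\varphi^*(q)=\lambda q$ gives
\[
 \E\|p^{1/2}(vy-yv)q^{1/2}\|_F^2=2\Tr\bigl(v^T(\lambda x-\varphi(x))q\bigr).
\]
The right side is at most $2\kappa^4\|v\|_F\|\lambda x-\varphi(x)\|_F$. The map
$y\mapsto vy-yv$ has squared Frobenius norm $2r\|v\|_F^2$. By the lower bound on
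the covariance of $y$, the left side is at least $2\kappa^{-10}\|v\|_F^2$. Hence
$\|x\|_F\le\kappa^4\|v\|_F\le\kappa^{18}\|\lambda x-\varphi(x)\|_F$.
\end{proof}

Everything so far also holds for the right bond, with the Kronecker factors
exchanged. We mark the corresponding objects with primes.

\begin{lemma}\label{lem:metric}
Let $P$ be computed in step 4. There are tame $X_0,Y_0\in\M$ and an orthogonal
$O$ such that $F=P^{1/2}H(X_0\otimes Y_0)$ satisfies $\nn{F-O}\lesssim\eps$.
\end{lemma}

\begin{proof}
The matrix $P_*=\kappa^{10}H^{-T}(p\otimes p')H^{-1}$ belongs to $\mathcal P$.
It satisfies $\Phi(P_*)=\lambda P_*$ and $\Phi'(P_*)=\lambda'P_*$. By
Lemma~\ref{lem:sdp}, $\res(\mu)\lesssim|\mu-\lambda|+\eps$ for every $\mu$.

Conversely, take any $P\in\mathcal P$ and put $S=H^TPH\succeq I$. Then
\[
 \Tr\bigl[(q\otimes I)((\varphi\otimes\mathrm{id})S-\mu S)\bigr]
 =(\lambda-\mu)\Tr[(q\otimes I)S],\qquad\Tr[(q\otimes I)S]\ge N .
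\]
By Cauchy--Schwarz and Lemma~\ref{lem:sdp},
$|\mu-\lambda|\lesssim\res(\mu)+\eps$.

Let $K\lesssim1$ be a constant valid in both estimates for the computed values
of $\res$. Suppose that the current interval in step 3 has length $\ell$ and
contains $\lambda$. For a grid of spacing at most $\ell/(8K^2)$, the best point
is within $\ell/8+(K^2+K)\eps$ of $\lambda$. So the next interval contains
$\lambda$ as long as $\ell\ge8(K^2+K)\eps$. Some interval of length
$\lesssim\eps$ containing $\lambda$ is therefore examined. The returned point
has $\res(\mu)\lesssim\eps$, and hence $|\mu-\lambda|\lesssim\eps$. Likewise
$|\mu'-\lambda'|\lesssim\eps$.

Comparison with $P_*$ now shows that the value in step 4 is $\lesssim\eps$. For
the computed $P$, the matrix $S=H^TPH$ thus satisfies
$\nn{(\varphi\otimes\mathrm{id})S-\lambda S}\lesssim\eps$. Expand $S$ in an
orthonormal basis of the second factor, and apply Lemma~\ref{lem:perron} to each
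coefficient. This shows that $S$ is within $\nn\cdot$-distance $\lesssim\eps$ of
$p\otimes\M$. In the same way it is close to $\M\otimes p'$. The orthogonal
projections onto these two subspaces commute, so
$\nn{S-t\,p\otimes p'}\lesssim\eps$ for some $t$. Taking traces gives
$1/2\le t\lesssim1$.

With $X_0=(tp)^{-1/2}$ and $Y_0=(p')^{-1/2}$ we obtain
$\nn{F^TF-I}\lesssim\eps$. Let $O$ be the polar factor of $F$ and use (F2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The matrix $F$ is tame, so also $\nn{F^{-1}-O^T}\lesssim\eps$. Put
$\bar y=X_0^{-1}yX_0$. Then
\[
 P^{1/2}Y_*P^{-1/2}=F(\bar y\otimes I)F^{-1}.
\]
Both $\E\bar y\bar y^T$ and $\E\bar y^T\bar y$ have norm $\lesssim1$. Replacing
$F$ by $O$ and $F^{-1}$ by $O^T$ therefore changes the right side by a matrix of
mean squared Frobenius norm $\lesssim\eps^2N$.

Let $D$ be the linear map $\Xi\mapsto O(\bar y\otimes I)O^T$. Its range is
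$O(\M\otimes I)O^T$, and its $N$ nonzero singular values are $\asymp1$. By the
preceding estimate and Lemma~\ref{lem:sdp},
\[
 \|(P^{1/2}\otimes P^{-1/2})\Gamma^{1/2}-D\|_F\lesssim\eps r .
\]
By (F1), the matrices $\hat L_s$ of step 5 satisfy \eqref{eq:eta} with
$\eta\lesssim\eps$. So do the $\hat R_s$, with the same $O$.

Proposition~\ref{prop:round} and Lemma~\ref{lem:metric} now give
$\nn{W-F(O_1\otimes O_2)}\lesssim\eps$ with probability at least $1-\delta$.
Multiply by $QP^{-1/2}$ and use Lemma~\ref{lem:compress} to return to the
original core. This yields $\nn{\hat H-H(X\otimes Y)}\lesssim\eps$ with
$X=X_0O_1$ and $Y=Y_0O_2$. Since $\nn{H(X\otimes Y)}\asymp1$, this is the
claimed bound.

The algorithm solves $(2\kappa)^C\log(2/\xi)$ convex programs of polynomial
size. Their feasible sets are polynomially bounded and contain known balls of
inverse polynomial radius in their affine hulls. For \eqref{eq:SDP}, take as
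center independent $X$ and $Y$ with covariances $I/n$ and $I/N$. The bound on
the running time follows.
\end{proof}

\section{Stability of the ring}\label{app:ring}

We first show that errors in different cores add up in squares. This rests on a
decay of correlations whose rate does not depend on $r$. A segment is regarded
as a core whose slices are the products $H^1[x_1]\cdots H^l[x_l]$.

\begin{lemma}\label{lem:mix}
Let $U$ be a segment of $l\ge1$ cores that are $\kappa$-conditioned. Put
$\Lambda=U^TU$ and $\rho=1-\kappa^{-2}$. Then $\Lambda$ is positive definite with
condition number at most $\kappa^6$, and there are $p,q\succ0$ with
\[
 p\otimes q\preceq\Lambda\preceq(1+\kappa^6\rho^{l-1})\,p\otimes q .
\]
\end{lemma}

\begin{proof}
Scale the singular values of each core into $[1,\kappa]$, and let
$\mathcal E_i(x)=\sum_jH^i[j]^TxH^i[j]$. The Choi matrix of $\mathcal E_i$ is
$(H^i)^TH^i$, that of $\mathcal E_l\cdots\mathcal E_1$ is $\Lambda$, and that of
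$x\mapsto\Tr(px)q$ is $p\otimes q$. Write $\mathcal E\le\mathcal E'$ when the
Choi matrices are in this order, that is, when $\mathcal E'-\mathcal E$ is
completely positive. Composition with completely positive maps preserves the
order. With $\mathcal D(x)=\Tr(x)I$ we have
$\mathcal D\le\mathcal E_i\le\kappa^2\mathcal D$.

Set $h_l=I$ and $h_{i-1}=\mathcal E_i^*(h_i)$. Then
$\Tr(h_i)I\preceq h_{i-1}\preceq\kappa^2\Tr(h_i)I$. The map
$\mathcal R_i(x)=\Tr(h_{i-1}x)I/\Tr(h_i)$ thus also lies between $\mathcal D$ and
$\kappa^2\mathcal D$. Hence
\[
 \kappa^{-2}\mathcal R_i\le\mathcal E_i\le\kappa^2\mathcal R_i .
\]
Using this for $i=l$ gives
\begin{equation}\label{eq:cond}
 \kappa^{-2}h_0\otimes I/r\preceq\Lambda\preceq\kappa^2h_0\otimes I/r .
\end{equation}
Since $h_0$ has condition number at most $\kappa^2$, the first claim follows.

The map $\mathcal F_i=\mathcal E_i-\kappa^{-2}\mathcal R_i$ is completely
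positive, and $\mathcal F_i^*(h_i)=\rho h_{i-1}$. Expand
\[
 \mathcal E_l\cdots\mathcal E_1=\kappa^{-2}\sum_{i=1}^l
 \mathcal E_l\cdots\mathcal E_{i+1}\mathcal R_i\mathcal F_{i-1}\cdots\mathcal F_1
 +\mathcal F_l\cdots\mathcal F_1 .
\]
Each term of the sum sends $x$ to $\Tr(h_0x)$ times a fixed positive
semidefinite matrix. The sum therefore has Choi matrix $h_0\otimes q$ for some
$q$. The term $i=1$ shows that $q\succeq\kappa^{-4}I/r$; for $l\ge2$, use
\eqref{eq:cond} on the cores $2,\dots,l$. Finally,
$\mathcal F_l\le\kappa^2\mathcal R_l$, so the Choi matrix of the remainder is at
most $\kappa^2\rho^{l-1}h_0\otimes I/r\preceq\kappa^6\rho^{l-1}h_0\otimes q$.
Take $p=h_0$.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $f$ and $f'$ be rings with tame cores $H^k$ and $K^k$. Then both are
nonzero, and the angle between them is
$\lesssim(\sum_k\nn{H^k-K^k}^2)^{1/2}$.
\end{lemma}

\begin{proof}
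\emph{First-order bound.} Let $f_k$ be $f$ with its $k$-th core replaced by a
core $\Delta^k$, and let $f_k^\perp$ be the component of $f_k$ orthogonal to
$f$. We claim that
\begin{equation}\label{eq:var}
 \Bigl\|\sum_kf_k^\perp\Bigr\|_F^2\lesssim\|f\|_F^2\sum_k\nn{\Delta^k}^2 .
\end{equation}
We use Lemma~\ref{lem:mix} with $(2\kappa)^C$ in place of $\kappa$, so that
$1/(1-\rho)\lesssim1$. The segment complementary to $k$ has condition number
$\lesssim1$. Hence $f\ne0$ and
$\|f_k^\perp\|_F\le\|f_k\|_F\lesssim\nn{\Delta^k}\|f\|_F$. Note that
$f_k^\perp$ is again a ring that differs from $f$ only in core $k$.

Let $j$ and $k$ be separated by two arcs, the shorter of which has $l\ge1$
cores. Consider rings that differ from $f$ only in these two cores. Their inner
product is a bilinear form in the tensor product of the two cores, given by
$I\otimes\Lambda_1\otimes\Lambda_2$, where $\Lambda_1,\Lambda_2$ are the Gram
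matrices of the arcs. Replace $\Lambda_1$ and $\Lambda_2$ by their product lower
bounds from Lemma~\ref{lem:mix}. The resulting form $\langle\cdot,\cdot\rangle_0$
is the tensor product of an inner product on core $j$ and one on core $k$. It
satisfies
\[
 \|a\|_0\le\|a\|_F,\qquad
 |\langle a,b\rangle-\langle a,b\rangle_0|\le\beta\|a\|_0\|b\|_0,\qquad
 \beta\lesssim\rho^{l-1}.
\]
The product structure gives
\[
 \langle f_j^\perp,f_k^\perp\rangle_0\,\|f\|_0^2
 =\langle f_j^\perp,f\rangle_0\,\langle f,f_k^\perp\rangle_0 .
\]
The first factor on the right is at most $\beta\|f_j^\perp\|_0\|f\|_0$ in
absolute value, because $\langle f_j^\perp,f\rangle=0$. Bounding the second by
Cauchy--Schwarz, we obtain
\[
 |\langle f_j^\perp,f_k^\perp\rangle|\le2\beta\|f_j^\perp\|_F\|f_k^\perp\|_F .
\]
For equal or adjacent $j$ and $k$, use Cauchy--Schwarz directly. For each $j$,
the coefficients in these bounds sum over $k$ to a quantity $\lesssim1$. This
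proves \eqref{eq:var}.

\emph{A path of tame cores.} Double the mode size, and for $0\le t\le\pi/2$ put
\[
 H^k(t)=\begin{bmatrix}\cos^2t\,H^k+\sin^2t\,K^k\\
 \sin t\cos t\,(H^k-K^k)\end{bmatrix}.
\]
Its Gram matrix is $\cos^2t\,(H^k)^TH^k+\sin^2t\,(K^k)^TK^k$, so it is tame for
all $t$. Its derivative has Frobenius norm $\|H^k-K^k\|_F$. The corresponding
rings $f(t)$ join $f$ to $f'$, both padded with zeros. By \eqref{eq:var}, the
unit vector $f(t)/\|f(t)\|_F$ moves with speed
$\lesssim(\sum_k\nn{H^k-K^k}^2)^{1/2}$. Integrating over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
\emph{Cores.} Scale each $H^k$ to have singular values in $[1,\kappa]$. By
Theorem~\ref{thm:core}, with probability at least $1-\delta/2$ there are tame
$X_k,Y_k$, for all $k$, such that $K^k=H^k(X_k\otimes Y_k)$ satisfies
$\nn{\hat K^k-K^k}\lesssim\eps_k$. Let $G^k$ be the positive multiple of
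$Y_k^{-1}X_{k+1}^{-T}$ with Frobenius norm $\sqrt r$. It is tame, and $f$ is
proportional to $\Tr\prod_k(K^k[x_k]G^k)$.

\emph{Gauges.} We claim that
$\|\hat G^k\mp G^k\|_F\lesssim(\eps_k+\eps_{k+1})\sqrt r$ for one of the signs.
Both matrices are tame, so we may assume
$\eps_k+\eps_{k+1}\le(2\kappa)^{-C}$. Divide $\tilde f$ and $f$ by
$\|\tilde f(\Omega_k^{\rm gauge})\|_F$. Then
\[
 f(\Omega_k^{\rm gauge})=(K^-\otimes K^k\otimes K^{k+1}\otimes K^+)\Psi',
\]
where $K^\pm$ are tame gauge transforms of the two outer cores. The tensor
$\Psi'$ is the product of the four bond vectors $\vc(I)$, $\vc(G^k)$, $\vc(I)$
and $\vc(B)$, for some $B$, and $\|\Psi'\|_F\asymp1$. As in \eqref{eq:flat}, for
$i=2,3$,
\[
 \|Z_{(i)}\Psi'\|_F\le\|G^k\|\,\nn Z\,\|\Psi'\|_F .
\]
For $j=k,k+1$ we have $(\hat K^j)^\dagger K^j=I+\Delta_j$, with
$\nn{\Delta_j}\lesssim\eps_j$ and $\|\Delta_j\|\lesssim1$. The tensor formed in
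step 2 is therefore within Frobenius distance $\lesssim\eps_k+\eps_{k+1}$ of
$(K^-\otimes I\otimes I\otimes K^+)\Psi'$. The unfolding of the latter has rank
one, with left singular vector $\vc(G^k)/\sqrt r$ and singular value $\asymp1$.
By (F1), the claim holds before clipping. The clipping interval is chosen to
contain the singular values of $G^k$, so by (F2) clipping at most doubles the
error.

The cores $\bar H^k=K^k(I\otimes(\pm G^k))$ represent a nonzero multiple of $f$.
They and the $\hat H^k$ are tame, and
$\nn{\hat H^k-\bar H^k}\lesssim\eps_k+\eps_{k+1}$.

\emph{Scale.} Let $c_*$ minimize $\|c\hat f_0-\tilde f\|_F$, and let $e_*$ be
the minimum. By Lemma~\ref{lem:angle} and the triangle inequality,
\[
 e_*\lesssim\|f-\tilde f\|_F+\Bigl(\sum_k\eps_k^2\Bigr)^{1/2}\|\tilde f\|_F .
\]
For $x$ drawn as in step 4,
$\E(\tilde f(x)/\hat f_0(x)-c_*)^2\le e_*^2/\|\hat f_0\|_F^2$. Each ratio is
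thus within $2e_*/\|\hat f_0\|_F$ of $c_*$ with probability at least $3/4$. So
is their median, with probability at least $1-\delta/2$. Then
$\|\hat f-\tilde f\|_F\le3e_*$, which proves (a).

\emph{Random pivot.} Fix the positions of a window. As the frozen indices vary,
the sets $\Omega$ partition $[n]^d$, and the pivot selects $\Omega$ with
probability $\|\tilde f(\Omega)\|_F^2/\|\tilde f\|_F^2$. Hence
\[
 \E\frac{\|\tilde f(\Omega)-f(\Omega)\|_F^2}{\|\tilde f(\Omega)\|_F^2}
 \le\frac{\|\tilde f-f\|_F^2}{\|\tilde f\|_F^2}.
\]
Sum over the $2d$ windows and apply Markov's inequality. Part (b) then follows
from (a).

\emph{Cost.} We have $\Omega_k^{\rm ini}\subset\Omega_k^{\rm gauge}$, so steps 1
and 2 read at most $dn^4$ entries. In step 4 the coordinates of $x$ are sampled
one at a time. Their conditional probabilities are ratios of traces of products
of $N\times N$ transfer matrices. With the suffix products precomputed, each
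sample costs $d\cdot\mathrm{poly}(n)$ operations.
\end{proof}

\end{document}
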